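# A cube-root limit on the sharpness of barrier-controlled non-equilibrium decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enzymes control a biochemical network by changing its barriers, and they can move its steady state only if the network is driven. We determine how sharp this control can be in a finite Markov jump process. Suppose that an input shifts at most $M$ barriers and that the absolute values of the non-equilibrium forces sum to at most $A$. Over all such networks, the largest slope of a steady-state probability is $\min\{M,\,M^{1/3}A^{2/3},\,M^{1/3}A\}$, up to absolute constant factors. At fixed total driving, sharpness therefore grows as the cube root of $M$, whereas earlier bounds are linear in $M$. We also consider two Gaussian clouds at fixed separation in $D\ge27$ dimensions, with each coordinate shifting its own set of at most $M$ barriers. For $A\ge1$, the best classification accuracy exceeds chance by an amount of order $\min\{1,(MA^2/\sqrt D)^{1/3}\}$. Both upper bounds follow from a response inequality that is independent of network size and holds arbitrarily far from equilibrium. Explicit networks give the matching lower bounds.

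## I. Introduction

A cell that makes a decision must turn a small change in its inputs into a large change in its state. Two resources help it do so. An input can act on many transitions at once, and the network can be driven by chemical fuel.

Floyd, Dinner, Murugan, and Vaikuntanathan studied both resources by treating Markov networks as classifiers [1]. They called the number $M$ of edges affected by one input its *promiscuity*. For inputs that act as forces, they obtained a bound on sharpness that is at most linear in $M$, and they found that placing input edges in series sharpens the response. For inputs that act on barriers, as fast enzymes do, they observed numerically that accuracy rises with the allowed driving. These findings raise the question of how promiscuity and driving trade against each other.

The closest earlier result is due to Owen, Gingrich, and Horowitz [2]. They bounded the logarithmic response to $M$ barriers by $M\tanh(\mathcal F/4)$, where $\mathcal F$ is the largest cycle force. They also gave a version that is linear in the number of nodes joining the perturbed edges to the rest of the network. Later work constrains response through size, topology, and currents [3–6], and constrains classifiers through entropy production and fluctuations [7, 8]. Even for a network with a single fuel-coupled reaction, the bounds of Ref. [2] allow sharpness proportional to $M$.

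Here we show that the true growth at fixed total driving is $M^{1/3}$. We find the dependence on driving as well, and we construct networks that attain it up to a constant. As a consequence, barrier-controlled networks with fixed promiscuity and total driving fail at a simple linear classification task in high dimension, however many hidden states they contain.

The exponent has the same origin as in the problem of stacking blocks over the edge of a table. Paterson, Peres, Thorup, Winkler, and Zwick proved that $n$ blocks overhang by $O(n^{1/3})$ [9], matching a construction of Paterson and Zwick [10]. They compared the second moment of a mass distribution with a second quantity that is quadratic in the masses. We borrow this idea. Their argument follows a sequence of local moves, whereas here we must treat arbitrary graphs and forces that violate the conservation laws. An exponent $1/3$ also occurs in the coin problem for read-once branching programs [11].

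## II. Limit on the combined response to all barriers

We use the model of Refs. [1, 2]. On a finite connected graph with $N_{\rm n}$ nodes, the rate of jumping from $x$ to a neighbor $y$ is

$$W_{yx}=\exp\left(E_x-B_{xy}+F_{yx}/2\right),$$

where $B_{xy}=B_{yx}$ and $F_{xy}=-F_{yx}$. The steady state is $\boldsymbol\pi$. We say that the network has *total driving at most* $A$ if

$$\sum_{\text{edges }xy}|F_{xy}|\le A .$$

For example, $K$ edges coupled to a fuel with chemical potential difference $\Delta\mu$ give $A=K\Delta\mu/k_BT$. We write

$$\Gamma(A)=\min\{A,\,A^{2/3}\}.$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $X\asymp Y$ means $cY\le X\le CY$.

**Theorem 1.** *In any network with total driving at most $A$, fix distinct nodes $S,T$, and let $r_e=\partial\ln(\pi_S/\pi_T)/\partial B_e$ for each edge $e$. Then*

$$\|r\|_{3/2}\equiv\Big(\sum_e|r_e|^{3/2}\Big)^{2/3}\le C\,\Gamma(A).\tag{1}$$

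The sum runs over every edge, but the right side does not depend on the graph. All barriers therefore share one budget of response, which is set by the driving.

Since $\partial\pi_S=\pi_S\sum_{T\ne S}\pi_T\,\partial\ln(\pi_S/\pi_T)$, Hölder's inequality and the known bound $|r_e|\le1$ [2] give, for any set $\mathcal E$ of edges,

$$\sum_{e\in\mathcal E}\Big|\frac{\partial\pi_S}{\partial B_e}\Big|\le\pi_S(1-\pi_S)\,\min\big\{|\mathcal E|,\ C\,|\mathcal E|^{1/3}\Gamma(A)\big\}.\tag{2}$$

Box 1 outlines the proof. Complete proofs of all results are in the Supplementary Material.

> **Box 1: Response as transport in a one-dimensional gas**
>
> We represent each edge as a particle of mass $m_e$ that travels a distance $d_e$ at constant velocity, in such a way that $|r_e|=m_ed_e$. Nodes become collisions. Away from $S$, $T$, and the fuel-coupled edges, the collisions conserve mass and momentum.
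>
> For such a gas, the second moment of the mass distribution is convex in time, which bounds $\sum_em_ed_e^2$. The first moment of the rightmost $q$ units of mass is also convex in time for each $q$, which bounds $\sum_em_e^2d_e$. The Cauchy–Schwarz inequality then bounds $\sum_e(m_ed_e)^{3/2}$.
>
> Fuel displaces particles and changes their masses. For $A\ge1$ we divide space and time into $O(A)$ boxes and show that each contributes $O(1)$ to this sum.

## III. Sharpness grows as the cube root of input promiscuity

Let one input $b$ be added to the barriers of at most $M$ edges. Define $H(M,A)$ as the supremum of $4|\partial\pi_1/\partial b|$ over all input values and all networks with total driving at most $A$. With this normalization, a Hill function of $e^b$ has sharpness equal to its Hill coefficient.

**Theorem 2.** *For all integers $M\ge1$ and all $A>0$,*

$$H(M,A)\asymp\begin{cases}M^{1/3}A,&A\le1,\\ M^{1/3}A^{2/3},&1\le A\le M,\\ M,&A\ge M.\end{cases}\tag{3}$$

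In the middle regime, $H^3\asymp MA^2$. Sharpness proportional to $M$ thus requires total driving proportional to $M$. When only one edge is fuel-coupled, its force is also the force of every driven cycle. At a fixed value of that force, Equation 3 improves the bound $M\tanh(\mathcal F/4)$ by a factor of order $M^{2/3}$.

The networks that attain Equation 3 are built from blocks resembling Galton boards. In each block a walker crosses $n^2$ layers of $n$ sites, and the input biases every step. The walker exits at one of two terminals joined by a single fuel-coupled edge. A block uses $n^3$ input edges and, at unit driving, gives sharpness of order $n$. Placing $K$ blocks in series gives sharpness of order $Kn$ with $M=Kn^3$ and $A=K$.

These networks also show that the exponent $3/2$ in Theorem 1 cannot be lowered. A bound on $\|r\|_p$ with $1\le p<3/2$ would give $H(M,1)=O(M^{1-1/p})$, contradicting Equation 3.

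## IV. High-dimensional classification requires growing resources

We next consider $D$ barrier inputs $b_1,\dots,b_D$. Each acts on at most $M$ edges, and no edge receives two inputs. The two classes are equally likely. In class $\pm$, the inputs are independent Gaussians with mean $\pm D^{-1/2}$ and variance one. As in Ref. [1], accuracy is the mean probability of the correct output node,

$$\mathrm{Acc}=\tfrac12\left(\mathbb E_+\pi_1+\mathbb E_-\pi_2\right).$$

The statistical difficulty of this task does not depend on $D$. The centers of the clouds are always a distance $2$ apart, and the sign of $\sum_ab_a$ is correct about $84\%$ of the time.

**Theorem 3.** *For $D\ge27$, $M\ge1$, and $A\ge1$, the supremum of the accuracy over all such networks with total driving at most $A$ satisfies*

$$\sup\mathrm{Acc}-\frac12\ \asymp\ \min\Big\{1,\ \Big(\frac{MA^2}{\sqrt D}\Big)^{1/3}\Big\}.\tag{4}$$

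At fixed $M$ and $A$, the best accuracy decays to chance as $D^{-1/6}$. Keeping a constant advantage takes driving of order $D^{1/4}$ when $M=1$, or promiscuity of order $D^{1/2}$ when $A=1$. This failure is specific to barrier inputs. If the inputs instead act as forces on successive edges of a chain, the log ratio of its two end probabilities computes their sum.

## V. Size and driving together limit the response to a ligand

Theorem 1 also constrains force inputs that leave all cycle forces unchanged. Suppose that state $x$ has $n_x\in\{0,\dots,n\}$ ligands bound, and that an input $F_a$ adds $(n_y-n_x)F_a$ to $F_{yx}$.

**Corollary 4.** *Under the assumptions of Theorem 1, $\sum_e|r_e|\le CN_{\rm n}^{1/3}\Gamma(A)$. If a network with a ligand input has total driving at most $A$ at $F_a=0$, then for every $F_a$,*

$$\Big|\frac{\partial\ln(\pi_S/\pi_T)}{\partial F_a}\Big|\le n\left(1+CN_{\rm n}^{1/3}\Gamma(A)\right).\tag{5}$$

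*The same holds if the input instead multiplies $W_{yx}$ by $e^{(n_y-n_x)_+F_a}$, so that it affects only binding rates.*

At $A=0$ this is the equilibrium limit $n$. Owen and Horowitz showed that a driven network on $2^n$ binding states can have sensitivity of order $2^n$ [3]. By Equation 5, any such network needs $A\ge c\,2^nn^{-3/2}$ when $n$ is large.

## VI. Discussion

For barrier inputs with $A\ge1$, promiscuity and driving enter through the combination $MA^2$. Until saturation, this quantity sets both the sharpness of a switch and the accuracy on the Gaussian task. Adding states or changing the topology cannot improve either law.

The results have three limitations. First, we have not optimized the constants, so the theorems describe scaling and need not improve existing bounds on small networks. Second, the constructions use widely separated barriers and place no limit on relaxation time. Third, $A$ counts every fuel-coupled edge, so the bound is most informative when such edges are few or weakly driven.

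The total driving cannot be replaced by the largest cycle force. Our blocks of constant size, placed in series, have all cycle forces at most one and sharpness of order $M$. We leave open whether it can be replaced by the largest driving accumulated along a self-avoiding path.

## VII. Methods

### A. Network inputs

An enzyme whose bound state is short-lived multiplies the forward and backward rates of a reaction by its concentration [1]. It therefore acts as a barrier input equal to minus the logarithm of that concentration. Our upper bounds also hold if an input enters each of its edges with a coefficient in $[-1,1]$. The constructions use only the coefficient $1$.

### B. Total driving

The division of the rates into $E$, $B$, and $F$ is not unique [2]. The upper bounds hold for every division, so one may use the division that minimizes $A$. Changing barriers or node energies leaves $A$ fixed.

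---

# Supplementary Material

## I. Representing a Markov network as a gas

### A. Circuits

A *circuit* is a finite multigraph with a conductance $c_e>0$ on each edge, a *time* $u_x$ at each node, and a *position* $V_{e,x}$ at each end of each edge. For $e=xy$, define

$$i_{e,x}=c_e(u_x-u_y),\qquad J_{e,x}=c_e(V_{e,x}-V_{e,y}),\qquad r_e=(u_x-u_y)J_{e,x}.$$

We use the following terms for a node $x$.

- It is *balanced* if $\sum_eJ_{e,x}=0$.
- Its *signed leak* is $\sum_ei_{e,x}$. Its *leak* $\delta_x$ is the absolute value of this sum.
- Its *gap* $\gamma_x$ is the length of the smallest interval $I_x$ containing all positions $V_{e,x}$.
- It is *regular* if it is balanced and $\delta_x=\gamma_x=0$.

An edge with $u_x=u_y$ is *flat* and has $r_e=0$. An edge with $u_x<u_y$ is a *particle*, alive for $u_x<t<u_y$. Its position $V_e(t)$ interpolates linearly between its ends. Its mass, momentum, and distance traveled are

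$$m_e=c_e(u_y-u_x),\qquad p_e=m_eV_e'=J_{e,y},\qquad d_e=|V_{e,y}-V_{e,x}|.$$

Thus $|r_e|=m_ed_e$. The signed leak at a node is the arriving mass minus the departing mass. Balance says that the departing and arriving momenta obey

$$p_x^{\rm out}-p_x^{\rm in}=\sum_{e\text{ flat}}J_{e,x}.\tag{S1}$$

We use two elementary facts.

*Subdivision.* An edge can be cut at a fraction $\lambda$ of its length into pieces with conductances $c_e/\lambda$ and $c_e/(1-\lambda)$, with the time and position of the new node found by interpolation. The new node is regular, $i$ and $J$ are unchanged, and $r_e$ is divided between the pieces in proportion to their lengths.

*Covering.* In a connected circuit whose nodes are all balanced, the intervals $I_x$ cover the whole range between the smallest and largest positions. Otherwise an uncovered level would divide the nodes into two nonempty sets. Every edge between them would carry positive current $J$ from the higher set to the lower, contradicting balance.

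### B. The circuit of a Markov network

**Lemma 1.** *Under the assumptions of Theorem 1, there is a circuit on the same graph with these properties.*

*(a) Every node is balanced, and $r_e=\partial\ln(\pi_S/\pi_T)/\partial B_e$.*

*(b) At every time, $\sum_{e\text{ alive}}m_eV_e(t)\le1$. At each node $x\ne S,T$, the arriving and departing particles have the same sum of $m_eV_{e,x}$.*

*(c) We have $\sum_x\int_{I_x}dz/z\le A$. For $x\ne S,T$, we have $\delta_x\le\int_{I_x}dz/z^2$.*

*(d) All positions lie in $[1,e^A]$.*

*Proof.* Let $Q_{xy}=\pi_xW_{yx}$, and choose $u$ to solve

$$\sum_yQ_{xy}(u_x-u_y)=\mathbf 1_{x=S}-\mathbf 1_{x=T}.\tag{S2}$$

The linear map on the left has only constants in its kernel, by the maximum principle. By stationarity, its image consists of vectors with zero sum. It therefore reaches all such vectors, and a solution exists. Set

$$c_e=\kappa e^{-B_e},\qquad V_{e,x}=Q_{xy}/c_e=\kappa^{-1}\pi_xe^{E_x+F_{yx}/2},$$

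with $\kappa>0$ chosen so that the smallest position is $1$.

(a) Here $J_{e,x}=Q_{xy}-Q_{yx}$, so balance is stationarity. Stationarity also gives $\sum_{x,y}Q_{xy}(u_x-u_y)=0$ for any fixed $u$. Differentiating this identity with respect to $B_e$ and using Equation S2 gives

$$\frac{\partial\ln\pi_S}{\partial B_e}-\frac{\partial\ln\pi_T}{\partial B_e}=(Q_{xy}-Q_{yx})(u_x-u_y),\qquad e=xy.$$

This is a standard perturbation formula [5, 12].

(b) Suppose that $t$ is not a node time. Sum Equation S2 over nodes with $u_x>t$, and add the stationarity identity

$$\sum_{x,y}Q_{xy}\big[(u_y-t)_+-(u_x-t)_+\big]=0 .$$

Only edges with $u_x<t<u_y$ survive. Each contributes

$$Q_{xy}(u_y-t)+Q_{yx}(t-u_x)=m_eV_e(t).$$

The right side is at most $1$. Node times follow by taking limits. The second assertion is Equation S2, written as $\sum_eV_{e,x}i_{e,x}=0$.

(c) The logarithmic length of $I_x$ is at most $\frac12\sum_y|F_{yx}|$, and these quantities sum to at most $A$. For $x\ne S,T$, let $s$ be the common sum in (b). Taking a one-sided limit in (b) shows that $s\le1$. The arriving and departing masses both lie in $[s/\max I_x,\ s/\min I_x]$, which gives the bound on $\delta_x$.

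(d) This follows from covering and the first bound in (c). ∎

By (b), $m_eV_{e,x}\in[0,1]$ at both ends of a particle. This recovers $|r_e|\le1$.

## II. Transport in a confined gas

### A. Exact conservation

The next lemma adapts the two-quantity argument of Ref. [9]. Estimates that use only conservation of mass and momentum also appear in fluid dynamics [13].

**Lemma 2.** *Suppose that all times lie in $[t_0,t_1]$, every node with $t_0<u_x<t_1$ is regular, and all positions lie in an interval of length $w$. Let $m$ be the total mass, which is conserved. Then $\|r\|_{3/2}\le2mw$.*

*Proof.* Translate the positions into $[-w/2,w/2]$. Each regular node has a single position $V_x$, and the mass distribution extends continuously across node times. For an interior time $t$ and any nondecreasing function $\theta$, Equation S1 gives

$$\sum_{x:\,u_x=t}\theta(V_x)(p^{\rm out}_x-p^{\rm in}_x)=\sum_{\substack{e=xy\text{ flat}\\ \text{at time }t}}c_e\big(\theta(V_x)-\theta(V_y)\big)(V_x-V_y)\ge0.\tag{S3}$$

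*First estimate.* Let $\Phi(t)=\sum_{e\text{ alive}}m_eV_e(t)^2$, extended continuously, so that $0\le\Phi\le mw^2/4$. By Equation S3 with $\theta(V)=V$, all jumps of $\Phi'$ are nonnegative. Hence $\Phi''\ge2\sum_{e\text{ alive}}m_e(V_e')^2$ as measures. Put

$$G(t)=\Big(\frac1{t-t_0}+\frac1{t_1-t}\Big)^{-1}.$$

Integration by parts gives

$$\int G\,\Phi''=\Phi(t_0)+\Phi(t_1)-\frac{2}{t_1-t_0}\int\Phi\,dt\le\frac{mw^2}2 .$$

On any subinterval $(a,b)$ we have $G(t)\ge(t-a)(b-t)/(b-a)$, so $\int_a^bG\ge(b-a)^2/6$. Each particle therefore contributes at least $m_ed_e^2/3$, and

$$\sum_em_ed_e^2\le\tfrac32mw^2.\tag{S4}$$

*Second estimate.* For $0\le q\le m$, let $Y(q,t)$ be the first moment of the rightmost $q$ units of mass. This is the largest first moment of any selection of total mass $q$, with fractions of particles allowed.

We claim that $Y(q,\cdot)$ is convex. At a given interior time $t$, an optimal selection takes a fraction $\theta(V)$ of the mass at position $V$, where $\theta$ is nondecreasing. At nearby times, select the fraction $\theta(V_e(t))$ of each living particle $e$. This selection still has mass $q$, because the nodes are regular. Its first moment is at most $Y$, with equality at $t$. It is linear on each side of $t$, and its slope does not decrease at $t$, by Equation S3. The continuous function $Y(q,\cdot)$ thus has a local supporting line at every interior time, so it is convex.

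Since $|Y|\le qw/2$, convexity gives $\int|\partial_tY|\,dt\le2qw$. Therefore

$$\iint|\partial_tY|\,dt\,dq\le m^2w .$$

Except at finitely many times, $\partial_tY$ is the momentum of the rightmost $q$ units of mass. Particle $e$ occupies a $q$-interval of length $m_e$, on which $\partial_tY$ is affine in $q$ with slope $V_e'$. The integral of $|\partial_tY|$ over this interval is at least $m_e^2|V_e'|/4$. Summing over particles and integrating in time gives

$$\sum_em_e^2d_e\le4m^2w.\tag{S5}$$

By the Cauchy–Schwarz inequality, Equations S4 and S5 imply $\sum_e(m_ed_e)^{3/2}\le\sqrt6\,(mw)^{3/2}$. The lemma follows because $6^{1/3}<2$. ∎

### B. Allowing gaps and leaks

**Lemma 3.** *Suppose that all positions lie in an interval of length $w>0$ and that the living mass never exceeds $m>0$. Declare $k$ times exceptional. Suppose that the nodes at all other times are balanced, with total gap at most $\gamma$ and total leak at most $\delta$. Then*

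$$\sum_e|r_e|^{3/2}\le C(mw)^{3/2}\Big(1+k+\frac\gamma w+\frac\delta m\Big).$$

*Proof.* *Cutting time into slabs.* Make a cut at the first and last node times and at each exceptional time. Also make a cut whenever the running sum of $\gamma_x/w+\delta_x/m$ over non-exceptional nodes reaches or passes a positive integer. There are at most $2+k+\gamma/w+\delta/m$ cuts.

The particles alive at a given cut satisfy $\sum m_ed_e\le mw$, so they contribute at most $(mw)^{3/2}$. Every other particle lives within one slab $[t_0,t_1]$ between consecutive cuts. It suffices to show that the particles and pieces of particles in each slab satisfy $\|r\|_{3/2}\le12mw$.

Keep the parts of edges in the open slab, and give each end at $t_0$ or $t_1$ its own boundary node. The remaining nodes, which we call interior, are balanced. Their gaps sum to at most $w$ and their leaks to at most $m$.

*Removing leaks.* At each interior node $x$ with $\delta_x>0$, add a particle of mass $\delta_x$ at rest at a position in $I_x$. Join it to a new boundary node at $t_0$ or $t_1$, whichever cancels the leak. Balance and gaps are unchanged, and the total mass is now conserved and at most $2m$. In a component with no boundary node, $u$ is harmonic and hence constant. We discard such components, since they have $r=0$.

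*Removing gaps.* With conductances and times fixed, $r$ is linear in the positions. For each interior node $x$ and each $z\in I_x$, define new positions

$$U^{x,z}_{e,y}=h_y+\mathbf 1\{y=x\text{ and }V_{e,x}>z\}.$$

Here $h=0$ on the boundary, and its interior values are chosen to balance every interior node. This Dirichlet problem has a unique solution.

If all boundary nodes are merged, the circuit is connected. The merged node is balanced because the currents sum to zero. Only $x$ can have a gap, so by covering, the positions $U^{x,z}$ lie in an interval of length $1$. Subdivide the slab at time $u_x$ and apply Lemma 2 to both halves. This gives $\|r(U^{x,z})\|_{3/2}\le8m$.

Now consider the remainder

$$V^0=V-\sum_x\int_{I_x}U^{x,z}\,dz .$$

It has no gaps, since $V_{e,x}-\int_{I_x}\mathbf 1\{V_{e,x}>z\}\,dz=\min I_x$. It is balanced in the interior and agrees with $V$ on the boundary. By the maximum principle, its range has length at most $w$. Lemma 2 and the triangle inequality give

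$$\|r(V)\|_{3/2}\le4mw+8m\sum_x\gamma_x\le12mw.\qquad∎$$

## III. Proof of Theorem 1

We use the circuit of Lemma 1.

### A. Weak driving

If $A=0$, all positions equal $1$ and $r=0$. If $0<A\le1$, Lemma 1 allows us to apply Lemma 3 with exceptional times $u_S,u_T$ and with

$$m=1,\qquad w=3A,\qquad\gamma=3A,\qquad\delta=A .$$

This gives $\sum_e|r_e|^{3/2}\le CA^{3/2}$.

It remains to prove $\sum_e|r_e|^{3/2}\le CA$ for $A\ge1$. The positions may now span an exponentially large range, so we divide them into windows $[v,2v]$.

### B. Momentum on one side of a level

Define

$$\nu(z)=\#\{x:z\in I_x\},\qquad\bar\nu(v)=v\int_v^\infty\frac{\nu(z)}{z^2}\,dz,\qquad\Omega(v)=1+\nu(v)+\bar\nu(v).$$

Lemma 1(c) and an exchange of integrals give

$$\int_0^\infty\big(\nu(v)+\bar\nu(v)\big)\frac{dv}v\le2A.\tag{S6}$$

Call $v>0$ *generic* if it is not the position of any end. For generic $v$, call a time *$v$-exceptional* if it is $u_S$, $u_T$, or the time of a node with $v\in I_x$. At any other time, each node lies entirely on one side of $v$. By Lemma 1(c), the leaks of all such nodes to the right of $v$ sum to at most $\bar\nu(v)/v$.

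Let $q_v(t)$ and $P_v(t)$ be the total mass and momentum to the right of $v$. Both are piecewise constant, and we ignore their values at the finitely many jump times. By Lemma 1(b), $q_v\le1/v$. Summing the balance equations over nodes with $u_x>t$ shows that the total momentum is zero. The momentum to the left of $v$ is therefore $-P_v$.

We claim that

$$\int|P_v(t)|\,dt\le6\,\Omega(v).\tag{S7}$$

First, $P_v$ can decrease only at $v$-exceptional times. A particle crossing $v$ in either direction raises $P_v$ by $|p_e|$. By Equation S1, the nodes to the right of $v$ change $P_v$ by the current in flat edges leading from them to the left of $v$, which is nonnegative. The time axis thus splits into at most $2(\nu(v)+3)$ open intervals, free of exceptional times, on each of which $P_v$ does not change sign.

Second, the function

$$\varphi(t)=\sum_{e\text{ alive}}m_e(V_e(t)-v)_+$$

lies in $[0,1]$ and has derivative $P_v$ between its jumps. By the second part of Lemma 1(b), a non-exceptional node to the right of $v$ changes $\varphi$ by at most $v\delta_x$. These jumps total at most $\bar\nu(v)$. Integrating over the intervals gives $\int|P_v|\le2(\nu(v)+3)+\bar\nu(v)$, which proves Equation S7.

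### C. Closing a window with two walls

Let $v$ and $2v$ be generic. Subdivide every edge where it crosses either level, and keep the pieces in $[v,2v]$. We show that

$$\sum_{\text{pieces in }[v,2v]}|r|^{3/2}\le C\big(\Omega(v)+\Omega(2v)\big).\tag{S8}$$

Choose times $\tau_0<\dots<\tau_R$ that include all node times after subdivision. At each $\tau_j$, add a left and a right *wall node*. Identify every subdivision node at position $v$ with the left wall node of the same time, and every one at $2v$ with the right wall node. On each interval $(\tau_j,\tau_{j+1})$, join successive wall nodes by particles as follows.

| Wall | Starting position | Mass | Momentum |
|---|---|---|---|
| Left | $v$ | $2/v-q_v$ | $-P_v$ |
| Right | $2v$ | $1/v+q_{2v}$ | $P_{2v}$ |

Both wall masses are at least $1/v$. The mass inside the window is $q_v-q_{2v}$, so the total mass is $3/v$. We take the mesh fine enough that no wall particle travels farther than $v$. All positions then lie in $[0,3v]$.

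Declare exceptional the $v$-exceptional times, the $2v$-exceptional times, $\tau_0$, and $\tau_R$. There are at most $\nu(v)+\nu(2v)+4$ of them. We check the hypotheses of Lemma 3 at the other times.

*Balance.* An original node inside the window keeps all of its ends and stays balanced. Each wall carries exactly the momentum of the discarded pieces on its side. The balance equation of a wall node is therefore the sum of the balance equations of the nodes, at that time, on or beyond its level. Discarded flat pieces cancel in this sum. Wall nodes are thus balanced.

*Leaks.* By the same summation, the signed leak of a right wall node is the sum of those of the nodes beyond $2v$ at that time. The original nodes in the window and the right wall nodes together have total leak at most $\bar\nu(v)/v$. Because the total mass is constant, the signed leaks at each time sum to zero. The left wall therefore adds at most the same amount, and $\delta\le2\bar\nu(v)/v$.

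*Gaps.* The original nodes in the window have total gap at most $\int_v^{2v}\nu(z)\,dz\le4v\bar\nu(v)$. The gap of a wall node is the distance traveled by the wall particle arriving there. By Equation S7, these distances sum to at most

$$v\int\big(|P_v|+|P_{2v}|\big)\,dt\le6v\big(\Omega(v)+\Omega(2v)\big).$$

Lemma 3, with $m=3/v$ and $w=3v$, now gives Equation S8.

### D. Summing over windows

Take $v_j=2^{j-\omega}$ for $0\le j\le\lceil A/\ln2\rceil+1$, with $\omega$ uniform on $(0,1)$. The windows between these levels cover $[1,e^A]$, and the levels are almost surely generic. By Equation S6, the mean of $\sum_j\big(\nu(v_j)+\bar\nu(v_j)\big)$ is at most $2A/\ln2$. Since $A\ge1$, some generic choice has $\sum_j\Omega(v_j)\le CA$. By Equation S8, the sum of $|r|^{3/2}$ over all pieces is then at most $CA$.

Finally, consider an original edge with end positions $\alpha<\beta$. At least half of its length lies in $[\max\{\alpha,\beta/2\},\beta]$, and this interval meets at most two windows. Some piece of the edge therefore has $|r|\ge|r_e|/4$. It follows that $\sum_e|r_e|^{3/2}\le CA$. ∎

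## IV. Networks that attain the bounds

### A. Construction

Fix an integer $n\ge3$ and a force $f>0$, and let $L=n^2$. A *block* has a source node $o$, two terminals labeled $+$ and $-$, and nodes $(t,x)$ for $0\le t\le L$ and $x\in\mathbb Z_n$. All energies are zero. Define

$$\mu_0(x)=\frac{1+\cos(2\pi x/n)}n,\qquad z_L(x)=\sin\frac{2\pi(x-L/2)}n .$$

The following edges have equal rates in both directions. Here $\lambda$ is large, $0\le t<L$, and $b_{t,x}$ is the input assigned to site $(t,x)$. Edges of rate zero are omitted.

| Edge | Rate |
|---|---|
| $o\leftrightarrow(0,x)$ | $\mu_0(x)$ |
| $(t,x)\leftrightarrow(t+1,x+1)$ | $\lambda^{t+1}$ |
| $(t,x)\leftrightarrow(t+1,x)$ | $\lambda^{t+1}e^{-b_{t,x}}$ |
| $(L,x)\leftrightarrow\pm$ | $\lambda^{L+1}(1\pm z_L(x))$ |

One fuel-coupled edge joins the terminals. Its rate is $\lambda^{L+2}e^{f/2}$ toward $+$ and $\lambda^{L+2}e^{-f/2}$ toward $-$.

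Away from the terminals, stationarity says that $\boldsymbol\pi$ is harmonic. Hence $\pi_o$ is the average of $\pi_\pm$ over the terminal first reached by a walker from $o$, and every $\pi_y$ lies between $\pi_-$ and $\pi_+$. Stationarity at $+$ then gives $\pi_+/\pi_-\to e^f$ as $\lambda\to\infty$.

In the same limit the walker moves only forward. It enters layer $0$ with law $\mu_0$. From $(t,x)$ it steps to $x+1$ with probability $p_{t,x}=\sigma(b_{t,x})$, where $\sigma(y)=1/(1+e^{-y})$, and otherwise keeps its value of $x$. Let $Z\in[-1,1]$ be the mean of $z_L$ at its site in layer $L$. Then

$$\frac{\pi_o}{\pi_-}\to\frac{e^f+1}2\,(1+\eta Z),\qquad\eta=\tanh(f/2).$$

Join $K$ blocks by identifying the source of each with the terminal $-$ of the next. The blocks meet only at cut vertices, so their steady-state ratios multiply. Let output node $1$ be the last source, and let output node $2$ be the terminal $-$ of the first block.

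Lowering $E_x$ multiplies the unnormalized weight of $x$ and leaves the other weights fixed. We lower $E_1$ and $E_2$ without bound, choosing their difference to cancel the factor $((e^f+1)/2)^K$. We obtain networks with total driving $Kf$ for which, at every input,

$$\pi_1\to\sigma(\Lambda),\qquad\pi_2\to1-\sigma(\Lambda),\qquad\Lambda=\sum_{j=1}^K\ln(1+\eta Z_j).\tag{S9}$$

Suppose that the step probabilities all have mean $(1+\beta)/2$ and that different layers are independent. Averaged over the inputs, the steps of the walker are independent. Since $\sum_x\mu_0(x)e^{2\pi\mathrm ix/n}=1/2$, we find

$$\mathbb EZ=\tfrac12\,\mathrm{Im}\Big(\cos\frac\pi n+\mathrm i\beta\sin\frac\pi n\Big)^{L}.\tag{S10}$$

We will use $\cos^L(\pi/n)\ge2^{-9}$, which holds for all $n\ge3$.

### B. Proof of Theorem 2

The upper bound is Equation 2.

For the lower bound, set every $b_{t,x}=b$. Equation S10 applies with $\beta=\tanh(b/2)$ and gives

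$$Z(0)=0,\qquad Z'(0)=\frac L4\cos^{L-1}\frac\pi n\,\sin\frac\pi n\ge cn .$$

The limiting response in Equation S9 has slope at least $cK\eta n$ at $b=0$. By pointwise convergence and the mean value theorem, a network with finite rates attains at least half of this slope at some input.

For $M\ge27$, take

$$f=\min\{A,1\},\qquad K=\big\lfloor\min\{\max\{A,1\},\,M/27\}\big\rfloor,\qquad n=\big\lfloor(M/K)^{1/3}\big\rfloor .$$

Then $n\ge3$, $Kf\le A$, and $Kn^3\le M$. Moreover $K\eta n\asymp fK^{2/3}M^{1/3}$, which has the order stated in Equation 3.

For $M<27$, start from the network for $M=27$. Keep only its most responsive input edge, and freeze the other barriers. This loses a factor of at most $27$. ∎

### C. Proof of Theorem 3

Let $\theta=D^{-1/2}$.

*Upper bound.* Since $\pi_2\le1-\pi_1$, we have $\mathrm{Acc}-\frac12\le\frac12(\mathbb E_+\pi_1-\mathbb E_-\pi_1)$. The two input distributions differ by a translation of $2\theta$ in each coordinate. There are at most $MD$ input edges, so Equation 2 gives

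$$\mathrm{Acc}-\tfrac12\le\theta\,\sup\Big|\sum_a\frac{\partial\pi_1}{\partial b_a}\Big|\le C\theta(MD)^{1/3}A^{2/3}=C\Big(\frac{MA^2}{\sqrt D}\Big)^{1/3}.$$

Also $\mathrm{Acc}\le1$.

*Choice of network.* Set

$$M'=\min\{M,\lfloor\sqrt{D/27}\rfloor\},\qquad K=\Big\lfloor\min\Big\{A,\frac D{27M'^2}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\Big(\frac D{KM'^2}\Big)^{1/3}\Big\rfloor,$$

and let $n=M'\ell$. Then $K\ge1$ and $\ell\ge3$. Assign a separate input to each combination of block, layer, and residue of $x$ modulo $\ell$. Each of these inputs acts on $M'$ edges. Their number $Kn^2\ell$ lies in $[D/8,D]$, and the other inputs are unused.

Put $s=Kn\theta$, so that $s\asymp(K^2M'/\sqrt D)^{1/3}$. If $M'=M$ and $K=\lfloor A\rfloor$, then $K^2M'\asymp MA^2$. Otherwise $KM'^2\asymp D$, and $K^2M'\ge c\sqrt D$. In both cases,

$$s\ge c\min\{1,(MA^2/\sqrt D)^{1/3}\}.\tag{S11}$$

*Mean of one block.* The two classes give opposite values of $\beta=\mathbb E_\pm\tanh(b_a/2)$, with $c\theta\le|\beta|\le\theta/2$. We have $n\theta\le3^{-1/2}$ and $n\tan(\pi/n)\le3\sqrt3$. The argument of the power in Equation S10 therefore has absolute value

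$$L\arctan\big(|\beta|\tan(\pi/n)\big)\le3/2<\pi/2,$$

and this value is of order $n\theta$. The modulus of the power lies in $[2^{-9},1]$. Hence $\mathbb E_\pm Z=\pm\bar z$, with $\bar z\asymp n\theta$.

*Variance of one block.* For fixed inputs, let $\mu_t$ be the law of the walker in layer $t$. Let $z_t(x)$ be the mean of $z_L$ for a walker started at $(t,x)$, and put $\Delta_t(x)=z_t(x+1)-z_t(x)$. Then

$$\frac{\partial Z}{\partial p_{t,x}}=\mu_t(x)\,\Delta_{t+1}(x).\tag{S12}$$

The two factors depend on disjoint sets of layers and are independent. They obey

$$\begin{aligned}\mu_{t+1}(x)&=(1-p_{t,x})\mu_t(x)+p_{t,x-1}\mu_t(x-1),\\ \Delta_t(x)&=(1-p_{t,x})\Delta_{t+1}(x)+p_{t,x+1}\Delta_{t+1}(x+1).\end{aligned}$$

These recurrences are mirror images, and both are instances of the $q$-model of force propagation [14].

Let $g_t$ solve the first recurrence with $g_0\equiv1$. It has period $\ell$, so it evolves on $\mathbb Z_\ell$ with independent coefficients. Write

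$$\bar p=\mathbb Ep,\qquad a_0=\bar p(1-\bar p),\qquad a_1=\mathbb E[p(1-p)],\qquad\chi=a_0/a_1 .$$

Then $1\le\chi\le C$, because $\theta\le1$. We claim that $\mathbb Eg_t(x)^2\le\chi$, and that $\mathbb Eg_t(x)g_t(y)\le1$ for distinct $x,y\in\mathbb Z_\ell$. This holds at $t=0$. Using $\ell\ge3$, one step of the recurrence gives the following bounds.

- For equal sites, $(1-2a_1)\chi+2a_0=\chi$.
- For adjacent sites, $(1-\bar p)^2+a_1\chi+a_0+\bar p^2=1$.
- For all other pairs, $1$.

The claim follows by induction, and it holds equally for the mirrored recurrence.

The recurrences have nonnegative coefficients, while $\mu_0\le2/n$ and $|\Delta_L|\le2\pi/n$. Both factors in Equation S12 therefore have second moment at most $C/n^2$. Since $|\sigma'|\le1$, each input satisfies $\mathbb E(\partial Z/\partial b_a)^2\le CM'^2/n^4$.

The Gaussian Poincaré inequality states that $\mathrm{Var}\,Z\le\sum_a\mathbb E(\partial Z/\partial b_a)^2$ for independent Gaussian inputs of unit variance. A block has $n^2\ell$ inputs, so $\mathrm{Var}\,Z\le C/\ell$.

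*Accuracy.* The blocks are independent, and $K/\ell\le8s^2$. In either class,

$$\sum_j\mathbb EZ_j^2\ \le\ \mathbb E\Big(\sum_jZ_j\Big)^2\ \le\ K^2\bar z^2+CK/\ell\ \le\ Cs^2 .$$

Take $\eta\le2/5$, so that $f\le1$ and $Kf\le A$. We have $|\ln(1+y)-y|\le y^2$ for $|y|\le\frac12$, and $|\sigma(y)-\frac12-\frac y4|\le y^2$ for all $y$. Since $\sigma$ is Lipschitz,

$$\mathbb E_\pm\Big|\sigma(\Lambda)-\frac12-\frac\eta4\sum_jZ_j\Big|\le C\eta^2s^2 .$$

By Equation S9 and bounded convergence,

$$\sup\mathrm{Acc}-\tfrac12\ \ge\ \tfrac14\eta K\bar z-C\eta^2s^2\ \ge\ c\eta s-C\eta^2s^2 .$$

Choose $\eta=c_0\min\{1,1/s\}$ with $c_0$ a small absolute constant. The right side is then at least $c\min\{1,s\}$, and Equation S11 completes the proof. ∎

## V. Proof of Corollary 4

Hold $\boldsymbol\pi$ and the solution $u$ of Equation S2 fixed, and multiply both rates of each edge $e$ by a factor $\lambda_e\ge0$. The left sides of the stationarity equations and of Equation S2, together with $\sum_e\lambda_e|r_e|$, are $2N_{\rm n}+1$ linear functions of these factors. By Carathéodory's theorem for cones, their values at $\lambda_e\equiv1$ are also attained with at most $2N_{\rm n}+1$ nonzero factors.

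In the resulting network, the left side of Equation S2 sums to zero over each component. Hence $S$ and $T$ lie in the same component, and $u$ is constant on all the others. On the component of $S$ and $T$, the vector $\boldsymbol\pi$ is proportional to the steady state. The calculation in Lemma 1(a) does not depend on normalization, so the new responses are $\lambda_er_e$. The total driving has not increased. Theorem 1 and Hölder's inequality give

$$\sum_e|r_e|=\sum_e\lambda_e|r_e|\le C(2N_{\rm n}+1)^{1/3}\,\Gamma(A).$$

The ligand input is equivalent to the changes

$$E_x\to E_x-n_xF_a,\qquad B_e\to B_e-\bar n_eF_a,$$

with all $F_{xy}$ held fixed. For $e=xy$, we have $\bar n_e=(n_x+n_y)/2$ in the first convention and $\bar n_e=\max\{n_x,n_y\}$ in the second. In both cases $0\le\bar n_e\le n$, and

$$\frac{\partial\ln(\pi_S/\pi_T)}{\partial F_a}=n_S-n_T-\sum_e\bar n_er_e .$$

Equation 5 follows. ∎

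## References

[1] C. Floyd, A. R. Dinner, A. Murugan, and S. Vaikuntanathan, Limits on the computational expressivity of non-equilibrium biophysical processes, arXiv:2409.05827; Nat. Commun. **16**, 7184 (2025).

[2] J. A. Owen, T. R. Gingrich, and J. M. Horowitz, Universal thermodynamic bounds on nonequilibrium response with biochemical applications, Phys. Rev. X **10**, 011066 (2020).

[3] J. A. Owen and J. M. Horowitz, Size limits the sensitivity of kinetic schemes, Nat. Commun. **14**, 1280 (2023).

[4] G. Fernandes Martins and J. M. Horowitz, Topologically constrained fluctuations and thermodynamics regulate nonequilibrium response, Phys. Rev. E **108**, 044113 (2023).

[5] T. Aslyamov and M. Esposito, Nonequilibrium response for Markov jump processes: Exact results and tight bounds, Phys. Rev. Lett. **132**, 037101 (2024).

[6] S. Fancher and J. Horowitz, Topological building blocks of nonequilibrium response, arXiv:2607.12096 (2026).

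[7] Y. Hasegawa, Thermodynamics of classifiers, arXiv:2605.24365 (2026).

[8] T. Aslyamov and M. Esposito, Physical limits to stochastic classifiers, arXiv:2610.20481 (2026).

[9] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, Maximum overhang, Amer. Math. Monthly **116**, 763 (2009).

[10] M. Paterson and U. Zwick, Overhang, Amer. Math. Monthly **116**, 19 (2009).

[11] M. Braverman, S. Garg, and O. Zamir, Tight space complexity of the coin problem, Proceedings of FOCS (2021).

[12] P. J. Schweitzer, Perturbation theory and finite Markov chains, J. Appl. Probab. **5**, 401 (1968).

[13] D. Serre, Divergence-free positive symmetric tensors and fluid dynamics, Ann. Inst. H. Poincaré C **35**, 1209 (2018).

[14] S. N. Coppersmith, C.-h. Liu, S. Majumdar, O. Narayan, and T. A. Witten, Model for force fluctuations in bead packs, Phys. Rev. E **53**, 4673 (1996).
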